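# Global Guarantees for the Nonnegative Burer–Monteiro Clustering Model: A $(20/7+\epsilon)$-Approximation for Euclidean $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods find approximate KKT points of the nonnegative Burer–Monteiro model of clustering, but such points can be arbitrarily far from optimal. We ask how close to the global optimum one can get in polynomial time. When its width and its trace bound both equal $k$, the model is equivalent to Euclidean $k$-means. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with approximation factor $20/7+\epsilon$, where $20/7<2.858$. The data are arbitrary rational points, and the dimension and $k$ are part of the input. The result also holds when the centers must belong to a given finite set. To our knowledge, no factor below $11/3$ was known. The algorithm rounds a linear relaxation by descent on a merit function that penalizes the number of centers. The analysis rests on a new Euclidean inequality that averages over all data points sharing a fractional center.

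## 1. Introduction.

Minimum sum-of-squares clustering, or $k$-means, is a standard test problem for nonconvex constrained optimization. El Bourkhissi, Necoara, Patrinos and Tran-Dinh [11] apply their linearized perturbed augmented Lagrangian method to a nonnegative factorization of the Peng–Wei formulation [16]. They report successful clustering on separated data and note that overlap may reduce the quality of the solution. Their theory concerns stationarity, while statistical guarantees for nonnegative factorizations [17] assume separated mixtures. This paper studies the objective value that can be guaranteed for the model of [11] on arbitrary data.

***Related work.*** By Lemma 1 below, this is the approximation problem for Euclidean $k$-means in unrestricted dimension. Local search gives the factor $9+\epsilon$ [13]. Primal-dual methods reduced it to about $6.36$ [1] and $5.92$ [9], and dual fitting reduced it to $4+\epsilon$ [8]. Anand et al. [2] reached $3+\ln 2+\epsilon\approx3.694$ by a spectral analysis of dual fitting. They give numerical evidence that their analysis cannot go below $3.51$.

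The closest work to ours is that of Byrka, Guo, Hu, Li, Wan and Wang [6], continued in [7]. Their rounding repeatedly opens one fractional center and closes others. It has expected factor $11/3$ with $k$ centers in expectation, and [6] derives the factor $4+\epsilon$ with at most $k$ centers. We take from [6] this type of step and the form of the potential.

***Drawback of pointwise rounding.*** In [6], a fractional center is closed when one of its nearest fractional centers opens, and each data point is analyzed alone. The analysis must therefore allow the new center to lie in the worst direction for that point. However, one direction cannot be worst for points on all sides of the closed center. It is not immediate how to use this fact. The points have different amounts of fractional service left, and some of them are served directly by the new center, which destroys the cancellation in an ordinary average.

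***Our contribution.*** The results below hold for rational input and fixed $\epsilon>0$.

(i) We prove a selection inequality that restores the cancellation (Lemma 3). The replacement center is chosen near a weighted mean of shrunken data points. The choice is motivated by the Markov type 2 property of Hilbert space [4]: three steps of a stationary reversible walk cost at most three times one step in mean square, whereas the triangle inequality gives nine.

(ii) We round any feasible point of the standard linear relaxation with factor $20/7+\epsilon$, using $k+\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ centers (Theorem 1). The method is a deterministic descent with an exponential penalty.

(iii) We remove the additional centers and obtain a deterministic polynomial-time $(20/7+\epsilon)$-approximation for continuous and discrete Euclidean $k$-means (Theorem 2).

(iv) For the model of [11], we obtain a feasible, approximately first-order optimal point with the same global guarantee (Corollary 1).

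The degree of the polynomial running time depends on $\epsilon$. The results are theoretical, and we report no experiments.

***Paper organization.*** Section 2 states the problem, and Section 3 presents the method. Section 4 contains the analysis. Section 5 returns to the factorized model. All lemmas are proved in the Appendix.

***Basic notations.*** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\mathbf 1$ for the all-ones vector. For a vector $y$ and an index set $B$, we put $y(B)=\sum_{p\in B}y_p$. The squared distance from the data point $a_i$ to a point $c$ is $d_{ic}=\|a_i-c\|^2$.

## 2. Problem Formulation and Model Assumptions.

Let $a_1,\dots,a_m\in\mathbb R^n$ be the rows of $A$, and let $1\le k\le m$. The model in Section 6 of [11], with its width renamed $k$, is

$$
\min_{X\in\mathbb R^{m\times k}} f(X):=\operatorname{Tr}\big(AA^T(I-XX^T)\big)\quad\text{s.t.}\quad XX^T\mathbf 1=\mathbf 1,\ \ \operatorname{Tr}(XX^T)\le k,\ \ X\ge0. \tag{1}
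$$

For a set $\mathcal C\subseteq\mathbb R^n$ of candidate centers, define

$$
\operatorname{cost}(S)=\sum_{i=1}^m\min_{c\in S}d_{ic},\qquad \mathrm{OPT}_k(\mathcal C)=\min\{\operatorname{cost}(S):S\subseteq\mathcal C,\ 1\le|S|\le k\}.
$$

The $k$-means problem is *continuous* if $\mathcal C=\mathbb R^n$, and *discrete* if $\mathcal C$ is a finite set given in the input.

**Assumption 1.** All input numbers are rational, and the accuracy $\epsilon>0$ is a fixed rational constant.

Assumption 1 is in force throughout and serves only to give meaning to polynomial time. The next lemma collects two standard facts, the second from [12].

**Lemma 1 (Reduction to the discrete problem).**

(i) *The optimal value of (1) is $\mathrm{OPT}_k(\mathbb R^n)$. A partition into nonempty clusters $C_1,\dots,C_k$ gives a feasible matrix with columns $\mathbf 1_{C_j}/\sqrt{|C_j|}$. Its value is the sum of squared distances to the cluster means.*

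(ii) *If $\mathcal C$ consists of all means of $s$ data points, with repetitions allowed, then $\mathrm{OPT}_k(\mathcal C)\le(1+1/s)\mathrm{OPT}_k(\mathbb R^n)$.*

*Proof.* See Appendix. □

We may thus work with a finite set $\mathcal C$. Put $N=|\mathcal C|$ and $\mathrm{OPT}_k=\mathrm{OPT}_k(\mathcal C)$. We assume $k\le N$, since otherwise all candidates can be opened. The standard linear relaxation, whose value is at most $\mathrm{OPT}_k$, is

$$
\min_{x,y}\ \sum_{i,c}d_{ic}x_{ic}\quad\text{s.t.}\quad\sum_{c\in\mathcal C}x_{ic}=1,\quad 0\le x_{ic}\le y_c,\quad y(\mathcal C)\le k. \tag{2}
$$

## 3. A Penalty Method for Rounding.

Let $(x,y)$ be feasible for (2), with value $V$. If $V=0$, every data point is a candidate with $y_c\ge1$, so the data points themselves form a solution. Suppose that $V>0$. For $\epsilon\in(0,1]$, set

$$
\alpha=\frac{20}{7}+\epsilon,\qquad \delta=\frac1{\lceil1600/\epsilon^2\rceil}.
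$$

Place $\lceil Ny_c\rceil$ distinct *tokens* at each candidate $c$. A token represents $1/N$ of a center, and we use the same symbol for a token and its location. Let $P^0$ be the set of all tokens, and let $R_i$ consist of $N$ tokens nearest to $a_i$. The numbers $Nx_{ic}$ describe a fractional selection of $N$ tokens for the point $i$. Hence

$$
|P^0|\le(k+1)N,\qquad \frac1N\sum_i\sum_{p\in R_i}d_{ip}\le V. \tag{3}
$$

A *state* is a pair $(S,P)$, where $S\subseteq\mathcal C$ is a nonempty set of open centers and $P\subseteq P^0$. With $\beta_i=\min_{c\in S}d_{ic}$, define

$$
\psi_i=\frac1N\Big(\sum_{p\in R_i\cap P}\min\{\alpha d_{ip},\beta_i\}+|R_i\setminus P|\,\beta_i\Big),\qquad \Psi(S,P)=\sum_i\psi_i. \tag{4}
$$

Clearly $0\le\psi_i\le\beta_i$, and enlarging $S$ does not increase $\Psi$. Deleting a set $W\subseteq P$ has an additive effect:

$$
\Psi(S,P\setminus W)=\Psi(S,P)+\sum_{p\in W}\pi_S(p),\qquad \pi_S(p)=\frac1N\sum_{i:\,p\in R_i}(\beta_i-\alpha d_{ip})_+. \tag{5}
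$$

**The merit function.** The fractional number of centers is $K(S,P)=|S|+|P|/N$. We control it by an exponential penalty, a classical device in constrained optimization [5]:

$$
\Phi(S,P)=\Psi(S,P)+\theta\big(K(S,P)\big),\qquad \theta(K)=\epsilon V\Big(1+\frac{\delta^2}{N}\Big)^{N(K-k-2)}. \tag{6}
$$

A *move* adds at most one candidate to $S$ and deletes a nonempty set of tokens from $P$.

> **Algorithm 1 (Penalty rounding).**
> 1. Set $P=P^0$, and let $S$ consist of one arbitrary candidate.
> 2. While some move strictly decreases $\Phi$, perform such a move.
> 3. Apply Lemma 6 to the final state, and return the resulting centers.

By (5), once the added center and the number of deleted tokens are fixed, the best move is found by sorting. Every move deletes a token, so there are at most $(k+1)N$ moves. The exponent in (6) is an integer of polynomial magnitude. Thus Step 2 can be carried out exactly in polynomial time.

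## 4. Convergence Analysis.

For a state $(S,P)$, define the *active list* of the point $i$ and two associated quantities by

$$
L_i=\{p\in R_i\cap P:\alpha d_{ip}<\beta_i\},\qquad q_i=\frac{|L_i|}{N},\qquad T_i=\frac1N\sum_{p\in L_i}d_{ip}.
$$

Then $\psi_i=\alpha T_i+(1-q_i)\beta_i$. Consequently,

$$
\Psi=\alpha T+D,\qquad\text{where}\quad T=\sum_iT_i,\quad D=\sum_i(1-q_i)\beta_i.
$$

Here $T$ is the cost carried by tokens and $D$ is the cost carried by open centers. We show that the descent can stop only when $T$ is negligible relative to $\Psi$.

### 4.1. Technical lemmas.

For $v,e\in\mathbb R^n$, let

$$
H(v,e)=\|e-v\|^2-\frac{20}{7}\|v\|^2,\qquad Q(v,e)=\frac{33\|e\|^2-22\langle v,e\rangle+8\|v\|^2}{28}.
$$

Think of a token at the origin and a data point at $v$. Then $H(v,e)$ measures the loss from replacing the token by an open center at $e$, and $Q$ is the budget from which we pay this loss. The total budget is small. Indeed,

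$$
28\,Q(a_i-p,p'-p)=19d_{ip}+33d_{ip'}-44\langle p-a_i,p'-a_i\rangle .
$$

Over $p,p'\in L_i$, the inner products sum to a squared norm. Therefore

$$
\sum_{p,p'\in L_i}Q(a_i-p,p'-p)\le\frac{13}{7}N^2q_iT_i. \tag{7}
$$

We first construct a pair of weights for each data point.

**Lemma 2 (Weights).** *For all $v,e\in\mathbb R^n$, there is $w\in[0,1]$ such that, with $u=(7-3w)/4$,*

$$
\frac{8u}{7}\|e\|^2-w\langle v,e\rangle+\Big(\frac{7w^2}{4u}+\frac{4(1-w)}3-\frac{13}7\Big)\|v\|^2\le Q(v,e), \tag{8}
$$

*and, for every $e'$ with $Q(v,e')\ge Q(v,e)$,*

$$
\frac u7\|e'\|^2+w\langle v,e'\rangle+\frac{7w^2}{4u}\|v\|^2\le Q(v,e'). \tag{9}
$$

*Proof.* See Appendix. □

These weights yield the main geometric inequality.

**Lemma 3 (Selection inequality).** *Let $(v_i)_{i\in I}$ and $(e_g)_{g\in U}$ be finite nonempty families in $\mathbb R^n$, and let $\emptyset\ne U_i\subseteq U$ for each $i\in I$. Then some $g\in U$ satisfies*

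$$
\sum_{i:\,g\notin U_i}H(v_i,e_g)\le\sum_{i:\,g\in U_i}Q(v_i,e_g)+\sum_{i:\,g\notin U_i}\min_{g'\in U_i}Q(v_i,e_{g'}). \tag{10}
$$

*Proof.* See Appendix. □

Next we build a family of updates that preserves the number of centers on average and decreases $\Psi$ on average. Let $\mathcal G$ consist of the tokens in $P$ and $N$ additional *idle* indices. For a token $g$, put $S_g=S\cup\{g\}$ and $o_g=1$. For an idle index, put $S_g=S$ and $o_g=0$.

**Lemma 4 (Averaged descent).** *For every state, there are sets $W_g\subseteq P$ and numbers $\Delta_g$, $g\in\mathcal G$, such that $\Psi(S_g,P\setminus W_g)\le\Psi(S,P)+\Delta_g$. Moreover, with $s_g=o_g-|W_g|/N$,*

$$
\sum_gs_g=0,\qquad \sum_g\Delta_g\le-\epsilon NT,\qquad \sum_g(\Delta_g)_+\le2N\Psi. \tag{11}
$$

*Proof.* See Appendix. □

The slope of the penalty varies slowly, so this average property transfers to $\Phi$.

**Lemma 5 (Terminal states).** *If no move strictly decreases $\Phi$, then $T\le16\delta\Psi/\epsilon$.*

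*Proof.* See Appendix. □

The remaining tokens may be rounded with a large constant, provided that nothing is lost on $D$. For this we adapt the iterative rounding of Krishnaswamy, Li and Sandeep [14].

**Lemma 6 (Final rounding).** *From any state, one can compute in polynomial time a set of at most $|S|+\lceil|P|/N\rceil$ candidates with cost at most $D+100T$.*

*Proof.* See Appendix. □

### 4.2. Global guarantee.

**Theorem 1 (Rounding).** *Let $\epsilon\in(0,1]$, and let $(x,y)$ be feasible for (2) with value $V>0$. Algorithm 1 runs in polynomial time and returns $\widehat S\subseteq\mathcal C$ with*

$$
\operatorname{cost}(\widehat S)\le\Big(\frac{20}7+7\epsilon\Big)V,\qquad |\widehat S|\le k+c_\epsilon,
$$

*where $c_\epsilon=3+\lceil2\delta^{-2}\ln(5/\epsilon)\rceil$ depends only on $\epsilon$.*

*Proof.* The running time was discussed in Section 3 and Lemma 6. By (3), the initial state has $\Psi\le\alpha V$ and $K\le k+2$. Since $\Phi$ decreases, the final state satisfies

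$$
\Psi+\theta(K)\le\Big(\frac{20}7+2\epsilon\Big)V\le5V.
$$

As $\Psi\ge0$ and $N\ln(1+\delta^2/N)\ge\delta^2/2$, this gives $K\le k+2+2\delta^{-2}\ln(5/\epsilon)$. Lemma 6 returns at most $K+1$ centers, which proves the bound on $|\widehat S|$.

By Lemma 5 and the choice of $\delta$, we have $100T\le\epsilon\Psi$. Hence

$$
\operatorname{cost}(\widehat S)\le D+100T\le(1+\epsilon)\Big(\frac{20}7+2\epsilon\Big)V\le\Big(\frac{20}7+7\epsilon\Big)V.\qquad\square
$$

### 4.3. Removal of the additional centers.

Li and Svensson [15] showed that a constant number of additional centers can be removed for $k$-median, and [6] extends this to squared distances. We use the dichotomy employed in [2, 10]: either giving up a few centers barely changes the optimum, or the instance is stable for a nearby number of centers. Stable instances admit approximation schemes by Awasthi, Blum and Sheffet [3]. To keep the paper self-contained, we prove the weaker statement that we need.

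**Lemma 7 (Stable instances).** *Fix $\gamma>0$ and an integer $c\ge0$. There is a deterministic polynomial-time procedure that takes $j\ge2$ and $S\subseteq\mathcal C$ and returns at most $j$ candidates. Their cost is at most $\frac{25}9\mathrm{OPT}_j$ whenever*

$$
\mathrm{OPT}_{j-1}>(1+\gamma)\mathrm{OPT}_j,\qquad |S|\le j+c,\qquad \operatorname{cost}(S)\le4\,\mathrm{OPT}_j.
$$

*Proof.* See Appendix. □

> **Algorithm 2 (Penalty rounding with trial values of $k$).**
> 1. Take $\epsilon\le1/8$, and set $c=c_\epsilon$ and $\gamma=\epsilon/c$. If $k\le c$, solve the problem by enumeration and stop.
> 2. For $j=k-c,\dots,k$, solve (2) with budget $j$ and round the solution as in Section 3. Call the result $S^j$.
> 3. For each $j>k-c$, replace $S^j$ by the output of Lemma 7.
> 4. Return the cheapest of the sets $S^j$.

**Theorem 2 (Approximation of Euclidean $k$-means).** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(20/7+\epsilon)$-approximation algorithm for both discrete and continuous Euclidean $k$-means on rational input. The dimension and $k$ are part of the input, and the algorithm uses at most $k$ centers.*

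*Proof.* Consider Algorithm 2 with $k>c$. Every set compared in Step 4 has at most $k$ elements.

Suppose first that $\mathrm{OPT}_{j-1}\le(1+\gamma)\mathrm{OPT}_j$ for all $k-c<j\le k$. Then $\mathrm{OPT}_{k-c}\le\exp(\epsilon)\mathrm{OPT}_k$, and Theorem 1 gives

$$
\operatorname{cost}(S^{k-c})\le\exp(\epsilon)\Big(\frac{20}7+7\epsilon\Big)\mathrm{OPT}_k.
$$

Otherwise, let $j$ be the largest index at which the inequality fails. Then $\mathrm{OPT}_j\le\exp(\epsilon)\mathrm{OPT}_k$. Since $20/7+7\epsilon\le4$, Lemma 7 applies and gives cost at most $\frac{25}9\exp(\epsilon)\mathrm{OPT}_k$. As $25/9<20/7$, the same factor holds in this case.

For the continuous problem, use the candidates of Lemma 1(ii) with $s=\lceil1/\epsilon\rceil$. There are at most $m^s$ of them, and the additional loss is at most $1+\epsilon$. Rescaling $\epsilon$ completes the proof. □

## 5. Discussion on the Factorized Model.

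Let $\Omega=\{X\ge0:\operatorname{Tr}(XX^T)\le k\}$. In the terminology of [11], a feasible point $X$ of (1) is *$\epsilon_1$-first-order optimal* if, for some multiplier $\nu\in\mathbb R^m$,

$$
\operatorname{dist}\big(-\nabla f(X)-(\nu\mathbf 1^T+\mathbf 1\nu^T)X,\ N_\Omega(X)\big)\le\epsilon_1. \tag{12}
$$

Here $N_\Omega$ is the normal cone, and the distance is in the Frobenius norm.

**Corollary 1.** *Fix $\epsilon>0$, and let $f^*$ be the optimal value of (1). For every $\epsilon_1>0$, one can compute a partition whose matrix $X$ is feasible, is $\epsilon_1$-first-order optimal, and satisfies $f(X)\le(20/7+\epsilon)f^*$. This takes polynomial time plus $\mathcal O(1+\sqrt m f^*/\epsilon_1)$ Lloyd steps, each of which reassigns the points to their nearest means and recomputes the means.*

*Proof.* Assign the points to the centers given by Theorem 2. Whenever there are fewer than $k$ nonempty clusters, split off single points. This does not increase the cost.

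Let $\mu_j$ be the cluster means, and let $j(i)$ be the cluster of $i$. Choose $\nu_i=\|a_i\|^2-\|a_i-\mu_{j(i)}\|^2$. The mean of $\nu$ over $C_j$ is $\|\mu_j\|^2$, and $\nabla f(X)=-2AA^TX$. Hence

$$
\big[\nabla f(X)+(\nu\mathbf 1^T+\mathbf 1\nu^T)X\big]_{ij}=\sqrt{|C_j|}\,\big(\|a_i-\mu_j\|^2-\|a_i-\mu_{j(i)}\|^2\big). \tag{13}
$$

This matrix vanishes on the support of $X$. The cone $N_\Omega(X)$ contains every nonpositive matrix that vanishes there. Thus the distance in (12) is at most the norm of the negative part of (13), which is at most

$$
\sqrt m\sum_i\Big(\|a_i-\mu_{j(i)}\|^2-\min_j\|a_i-\mu_j\|^2\Big).
$$

While this bound exceeds $\epsilon_1$, a Lloyd step decreases $f$ by more than $\epsilon_1/\sqrt m$. Since $f\ge0$, the claim follows. □

**Remark 1.** Stationarity alone gives no such bound. Take the four points $(\pm M,\pm1)$ and $k=2$. By (13), splitting them according to the second coordinate gives an exact KKT point of value $4M^2$. The optimum is at most $4$.

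**Remark 2.** Theorem 1 also rounds some factorizations of larger width. Let $X\ge0$ satisfy $XX^T\mathbf 1=\mathbf 1$, and suppose that its columns obey $\sum_j\|X_j\|_1\|X_j\|_\infty\le k$. This is stronger than the trace bound, and the two agree on partition matrices. The proof of Lemma 1 gives a feasible point of (2) with value $f(X)$, whose candidates are the column means $\mu_j$ and whose openings are $y_j=\|X_j\|_1\|X_j\|_\infty$. Hence $X$ can be rounded to $k+c_\epsilon$ centers of cost at most $(20/7+7\epsilon)f(X)$.

## 6. Conclusions.

For every fixed $\epsilon>0$, the clustering model (1), or equivalently Euclidean $k$-means, can be solved within a factor $20/7+\epsilon$ in deterministic polynomial time, with no separation assumption. The improvement comes from choosing the replacement of a fractional center jointly for all points that use it. An exponential penalty turns the resulting average descent into a deterministic method. We do not claim that $20/7$ is optimal. It remains open whether a comparable guarantee is attainable at the cost of a first-order method.

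## Appendix

**Proof of Lemma 1.** (i) Let $X$ be feasible. For each nonzero column $X_j$, put

$$
\sigma_j=\mathbf 1^TX_j,\qquad x_{ij}=\sigma_jX_{ij},\qquad \mu_j=A^TX_j/\sigma_j.
$$

Then $\sum_jx_{ij}=1$, $\sum_ix_{ij}=\sigma_j^2$, and $\sum_ix_{ij}a_i=\sigma_j^2\mu_j$. Therefore

$$
\sum_{i,j}x_{ij}\|a_i-\mu_j\|^2=\sum_i\|a_i\|^2-\sum_j\|A^TX_j\|^2=f(X).
$$

The left side is at least $\mathrm{OPT}_k(\mathbb R^n)$. Partition matrices are feasible, and for them the left side is the cost of the partition. Since $k\le m$, some optimal partition has exactly $k$ nonempty clusters.

(ii) Let $C$ be an optimal cluster with mean $\mu$, and let $c$ be the mean of $s$ independent uniform samples from $C$. Then

$$
\mathbb E\sum_{i\in C}d_{ic}=\sum_{i\in C}d_{i\mu}+|C|\,\mathbb E\|c-\mu\|^2=\Big(1+\frac1s\Big)\sum_{i\in C}d_{i\mu}.
$$

For each cluster, choose a sample that is no worse than this expectation. □

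**Proof of Lemma 2.** If $v=0$, take $w=1$. Otherwise scale so that $\|v\|=1$. Put $\rho=\|e-v/3\|$, so that $28Q(v,e)=33\rho^2+13/3$. We choose

$$
w=\min\{1,\,15\rho/31\}.
$$

Since $(7-3w)(4+3w)\ge28$ on $[0,1]$, we have $28\cdot\frac{7w^2}{4u}\le28w^2+21w^3$. Multiply (8) and (9) by $28$, and write $t=\langle v,e\rangle$ and $t'=\langle v,e'\rangle$. It then suffices to prove

$$
(24w-23)\|e\|^2-(22-28w)t+\frac{68+112w}3-28w^2-21w^3\ge0, \tag{14}
$$

$$
(26+3w)\|e'\|^2-(22+28w)t'+8-28w^2-21w^3\ge0. \tag{15}
$$

Let $\Gamma_1(t)$ and $\Gamma_2(t')$ denote these left sides with $\|e\|^2$ and $\|e'\|^2$ replaced by $t^2$ and $t'^2$. Put $t_\pm=(5\pm31w)/15$.

*Inequality (14).* We have $\|e\|^2=\rho^2+\frac23t-\frac19$. For fixed $\rho$, the left side of (14) is thus affine in $t\in[\frac13-\rho,\frac13+\rho]$. At the endpoints it equals $\Gamma_1(t)$.

If $w=1$, then $\Gamma_1(t)=t^2+6t+11>0$. If $w<1$, the endpoints are $t_\pm$. Expansion gives

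$$
\begin{aligned}
225\,\Gamma_1(t_+)&=2875-6260w-7943w^2+18339w^3\\
&=18339\,w\big(w-\tfrac12\big)^2+\big(10396w^2-10844.75w+2875\big),\\[1ex]
225\,\Gamma_1(t_-)&=2875+28460w-48863w^2+18339w^3\\
&=811w+(1-w)\big(2875+30524w-18339w^2\big).
\end{aligned}
$$

The first expression is positive because $10844.75^2<1.18\cdot10^8<4\cdot10396\cdot2875$. The second is positive because $w^2\le w$.

*Inequality (15).* Let $\rho'=\|e'-v/3\|$. The hypothesis gives $\rho'\ge\rho\ge31w/15$. For fixed $\rho'$, the left side of (15) is affine in $t'$ with slope $-\frac{14}3-26w<0$. It is therefore at least $\Gamma_2(\frac13+\rho')=\Gamma_2(t_++\tau)$ for some $\tau\ge0$.

Since $\Gamma_2'(t_+)\ge52t_+-22-28w\ge-\frac{14}3$, we get

$$
\Gamma_2(t_++\tau)\ge\Gamma_2(t_+)-\tfrac{14}3\tau+26\tau^2\ge\Gamma_2(t_+)-\tfrac{49}{234}\ge\Gamma_2(t_+)-\tfrac{48}{225}.
$$

Finally,

$$
\begin{aligned}
225\,\Gamma_2(t_+)-48&=752-4195w+6596w^2-1842w^3\\
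&=1842(1-w)\big(w-\tfrac25\big)^2+\big(3280.4w^2-2426.68w+457.28\big).
\end{aligned}
$$

This is positive because $2426.68^2<5.9\cdot10^6<4\cdot3280.4\cdot457.28$. □

**Proof of Lemma 3.** For each $i$, let $\bar e_i$ minimize $Q(v_i,\cdot)$ over $\{e_g:g\in U_i\}$. Let $w_i,u_i$ be given by Lemma 2 for the pair $(v_i,\bar e_i)$. Define

$$
z=\frac{\sum_iw_iv_i}{\sum_iu_i},
$$

and choose $g\in U$ such that $e_g$ is nearest to $z$. The numbers

$$
\Lambda_i=\langle w_iv_i-u_iz,\ 2e_g+7z\rangle
$$

sum to zero, so we may add them to the left side of (10). We compare the two sides term by term and omit the index $i$. Completing the square in $z$ gives, for every $e$,

$$
\langle z,7wv-2ue\rangle-7u\|z\|^2\le\frac u7\|e\|^2-w\langle v,e\rangle+\frac{7w^2}{4u}\|v\|^2. \tag{16}
$$

*Case 1: $g\in U_i$.* Then $Q(v,e_g)\ge Q(v,\bar e)$. By (16) with $e=e_g$, followed by (9),

$$
\Lambda=2w\langle v,e_g\rangle+\langle z,7wv-2ue_g\rangle-7u\|z\|^2\le Q(v,e_g).
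$$

*Case 2: $g\notin U_i$.* Put $r=\frac43(1-w)-\frac{13}7$. Since $-2\langle v,e_g\rangle\le\frac34\|e_g\|^2+\frac43\|v\|^2$ and $u=1+\frac34(1-w)$,

$$
H(v,e_g)+2w\langle v,e_g\rangle=\|e_g\|^2-2(1-w)\langle v,e_g\rangle-\tfrac{13}7\|v\|^2\le u\|e_g\|^2+r\|v\|^2.
$$

The choice of $g$ gives $\|e_g\|^2-2\langle z,e_g\rangle\le\|\bar e\|^2-2\langle z,\bar e\rangle$. Hence

$$
H(v,e_g)+\Lambda\le u\|\bar e\|^2+r\|v\|^2+\langle z,7wv-2u\bar e\rangle-7u\|z\|^2\le Q(v,\bar e),
$$

where the last step uses (16) and (8). Summing both cases over $i$ proves (10). □

**Proof of Lemma 4.** *Construction.* For each $p\in P$, we choose distinct indices $g_1,\dots,g_N\in\mathcal G$. At step $\ell$, let

$$
I=\{i:p\in L_i,\ |L_i|\ge\ell\},\qquad U=P\setminus\{g_1,\dots,g_{\ell-1}\},\qquad U_i=L_i\cap U.
$$

If $I$ is empty, let $g_\ell$ be the $\ell$-th idle index. Otherwise $U_i\neq\emptyset$ for every $i\in I$, and we take $g_\ell$ from Lemma 3 with $v_i=a_i-p$ and $e_g=g-p$.

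Let $W_g$ be the set of tokens $p$ whose sequence contains $g$. Every token belongs to exactly $N$ of these sets. Thus $\sum_gs_g=|P|-|P|=0$.

*Charging.* Fix $p$ and a point $i$ with $p\in L_i$. This point appears in (10) at the steps $\ell\le|L_i|$. At a step with $g_\ell\in L_i$, its term on the right side is $Q(a_i-p,g_\ell-p)$.

The number of its other steps equals the number of tokens in $L_i\setminus\{g_1,\dots,g_{|L_i|}\}$. These tokens belong to $U_i$ at every step $\ell\le|L_i|$. We may therefore match them to those other steps, and bound each minimum in (10) by the value at the matched token. Each token of $L_i$ is then used exactly once. Summing (10) over $\ell$ gives

$$
\sum_{i:\,p\in L_i}\ \sum_{\substack{\ell\le|L_i|\\ g_\ell\notin L_i}}\Big(d_{ig_\ell}-\frac{20}7d_{ip}\Big)\le\sum_{i:\,p\in L_i}\ \sum_{p'\in L_i}Q(a_i-p,p'-p). \tag{17}
$$

*Effect of an update.* Put $d_{ig}=+\infty$ for idle $g$. In the state $(S_g,P\setminus W_g)$, the number $\beta_i$ becomes $\min\{\beta_i,d_{ig}\}$. If $g\in L_i$, the new value of $\psi_i$ is at most $d_{ig}$. For the other points, only the terms of (4) that belong to $L_i\cap W_g$ can increase. We may thus take

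$$
\Delta_g=\sum_{i:\,g\in L_i}(d_{ig}-\psi_i)+\frac1N\sum_{p\in W_g}\ \sum_{\substack{i:\,p\in L_i\\ g\notin L_i}}\big(\min\{\beta_i,d_{ig}\}-\alpha d_{ip}\big). \tag{18}
$$

*Summation.* Summed over $g$, the first part of (18) equals

$$
N\sum_i\big(T_i-\alpha q_iT_i-q_i(1-q_i)\beta_i\big).
$$

In the second part, write $g=g_\ell$ in the sequence of $p$. By (17), (7) and $\alpha\ge20/7$, the terms with $\ell\le|L_i|$ contribute at most

$$
\frac{13}7N\sum_iq_iT_i.
$$

For each pair $(i,p)$ with $p\in L_i$, there are at most $N(1-q_i)$ further terms. Each is at most $\beta_i-\alpha d_{ip}$, which is positive by the definition of $L_i$. These terms contribute at most

$$
N\sum_i(1-q_i)(q_i\beta_i-\alpha T_i).
$$

Adding the three contributions, we obtain

$$
\sum_g\Delta_g\le N\sum_i\Big(1+\frac{13}7q_i-\alpha\Big)T_i\le-\epsilon NT.
$$

The quantities subtracted in (18), summed over $g$, total at most $N\Psi+\alpha NT\le2N\Psi$. Hence $\sum_g(-\Delta_g)_+\le2N\Psi$. Since $\sum_g\Delta_g\le0$, the same bound holds for $\sum_g(\Delta_g)_+$. □

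**Proof of Lemma 5.** Let $\eta=N\ln(1+\delta^2/N)\le\delta^2$ and $\lambda=\theta'(K)=\eta\theta(K)$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$,

$$
\theta(K+s)-\theta(K)\le\lambda(s+\delta|s|)\qquad\text{for }|s|\le1/\delta. \tag{19}
$$

We have $\Phi(S_g,P\setminus W)\ge\Phi(S,P)$ for all $g\in\mathcal G$ and $W\subseteq P$. For nonempty $W$, this is the hypothesis. For $W=\emptyset$ and idle $g$, it is trivial. For $W=\emptyset$ and a token $g$, it follows from the case $W=\{g\}$, because $\pi_{S_g}(g)=0$ and $\theta$ is increasing.

Take the family of Lemma 4. We claim that

$$
\Delta_g\ge-\lambda s_g-2\delta\lambda|s_g|\qquad\text{for all }g\in\mathcal G. \tag{20}
$$

If $|W_g|\le N/\delta$, then $|s_g|\le1/\delta$. The new value of $K$ is at most $K+s_g$, so (20) follows from (19).

Otherwise $s_g<0$. Let $W$ consist of the $N/\delta$ tokens of $W_g$ with the smallest values of $\pi_{S_g}$, and put $t=|W|/|W_g|$. By (5),

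$$
\Psi(S_g,P\setminus W)\le(1-t)\Psi(S_g,P)+t\,\Psi(S_g,P\setminus W_g)\le\Psi(S,P)+t\Delta_g.
$$

Applying (19) with $s=o_g-1/\delta$ gives $0\le t\Delta_g+\lambda(2-1/\delta)$. Hence

$$
\Delta_g\ge\lambda(1-2\delta)\frac{|W_g|}{N}\ge\lambda(1-2\delta)|s_g|,
$$

which is (20).

For $s_g<0$, inequality (20) and $\delta\le1/4$ give $\lambda|s_g|\le2(\Delta_g)_+$. By (11),

$$
\lambda\sum_g|s_g|=2\lambda\sum_{g:\,s_g<0}|s_g|\le8N\Psi.
$$

Summing (20) and using (11) again yields $-\epsilon NT\ge\sum_g\Delta_g\ge-16\delta N\Psi$. □

**Proof of Lemma 6.** Let $r_{ip}$ be $\|a_i-p\|$ rounded up to an integer power of two, with zero left unchanged. Then $r_{ip}^2\le4d_{ip}$.

We maintain sets $B_i\subseteq P$, prices $t_i$, and a family $\mathcal B$ of disjoint sets of tokens, each carrying a numerical label. Initially $B_i=L_i$, $t_i=\beta_i$, and $\mathcal B=\emptyset$. Consider the linear program

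$$
\begin{aligned}
\min_{\xi\in[0,1]^P}\quad&\sum_i\Big(25\sum_{p\in B_i}r_{ip}^2\xi_p+\big(1-\xi(B_i)\big)t_i\Big)\\
\text{s.t.}\quad&\xi(B_i)\le1\ \ \text{for all } i,\qquad \xi(B)=1\ \ \text{for all } B\in\mathcal B,\qquad \xi(P)\le\lceil|P|/N\rceil.
\end{aligned}
$$

Initially $\xi\equiv1/N$ is feasible, with value at most $100T+D$.

Compute an optimal vertex $\xi$. If $\xi(B_i)=1$ for some $i$, put $r=\max_{p\in B_i}r_{ip}$ and perform two updates.

1. If $B_i$ meets no member of $\mathcal B$ with label at most $r$, remove the members that it meets, and insert a copy of $B_i$ with label $r$.
2. Set $t_i=25r^2$, and remove from $B_i$ all tokens with $r_{ip}=r$.

The vector $\xi$ remains feasible and keeps its value. Solve the new program and repeat. Each round decreases $\sum_i|B_i|$, so there are at most $mN$ rounds.

At termination, no constraint $\xi(B_i)\le1$ is tight. Hence $\xi$ is a vertex of the polytope defined by the other constraints. These have integer right sides and laminar supports, so $\xi$ is integral. In particular, $\xi(B_i)=0$ for all $i$, and $\sum_it_i\le100T+D$. Add to $S$ the locations of the tokens with $\xi_p=1$.

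It remains to show that the point $i$ pays at most $t_i$. This is clear if $t_i$ was never changed.

We claim that every token of a set that was ever inserted with label $r$ lies within distance $4r$ of an open center. Such a set has diameter at most $2r$. If it survives, it contains an opened token. Otherwise it was removed by an intersecting set with a smaller label, which is at most $r/2$. Induction on the labels then gives the bound $2r+4(r/2)=4r$.

When $t_i$ was last set to $25r^2$, the set $B_i$ contained a token of a member of $\mathcal B$ with label at most $r$. Thus $a_i$ lies within distance $r+4r=5r$ of an open center. □

**Proof of Lemma 7.** Put $h=\lfloor1281/\gamma\rfloor$. Enumerate all sets of $j$ candidates obtained from $S$ by at most $c+h$ deletions and at most $h$ additions. For each set, assign the points to their nearest centers, and then give each cluster its best center in $\mathcal C$. Return the cheapest result, or one arbitrary candidate if there is no such set. This takes polynomial time.

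Assume the three hypotheses. Since $\mathrm{OPT}_{j-1}>\mathrm{OPT}_j$, an optimal solution has $j$ distinct centers $z_1,\dots,z_j$. Let $C_1,\dots,C_j$ be its clusters, and put $\rho_l=\min_{l'\ne l}\|z_l-z_{l'}\|$. Let $E_l$ and $E'_l$ be the costs paid by the points of $C_l$ in the optimal solution and in $S$, respectively.

Sending $C_l$ to the optimal center nearest to $z_l$ increases the cost by at most $E_l+2|C_l|\rho_l^2$. Hence

$$
\gamma\,\mathrm{OPT}_j<E_l+2|C_l|\rho_l^2.
$$

Call $l$ *bad* if $\operatorname{dist}(z_l,S)>\rho_l/8$. For such $l$, the triangle inequality gives $|C_l|\rho_l^2/64\le2E_l+2E'_l$. It follows that $\gamma\,\mathrm{OPT}_j<257E_l+256E'_l$. The right sides sum to at most $1281\,\mathrm{OPT}_j$, so at most $h$ indices are bad.

Put $\tilde z_l=z_l$ for bad $l$. For the other indices, let $\tilde z_l$ be a point of $S$ nearest to $z_l$. Then $\|\tilde z_l-z_l\|\le\rho_l/8$ for all $l$. These $j$ points are therefore distinct, and at least $j-h$ of them belong to $S$. They form one of the enumerated sets.

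Suppose that $i\in C_l$ is assigned to $\tilde z_{l'}$ with $l'\ne l$. Since $\rho_l,\rho_{l'}\le\|z_l-z_{l'}\|$,

$$
\|a_i-z_{l'}\|\le\|a_i-z_l\|+\frac{\rho_l+\rho_{l'}}8\le\|a_i-z_l\|+\frac{\|a_i-z_l\|+\|a_i-z_{l'}\|}4.
$$

Thus $\|a_i-z_{l'}\|\le\frac53\|a_i-z_l\|$. With the centers $z_l$, the new clusters cost at most $\frac{25}9\mathrm{OPT}_j$. Choosing their best centers cannot increase this cost. □

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson and J. Ward, *Better guarantees for k-means and Euclidean k-median by primal-dual algorithms*, SIAM Journal on Computing, 49(4), 2020.

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland, *Spectral dual fitting for k-means*, arXiv:2607.14654, 2026.

[3] P. Awasthi, A. Blum and O. Sheffet, *Stability yields a PTAS for k-median and k-means clustering*, Proceedings of FOCS, 2010.

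[4] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geometric and Functional Analysis, 2: 137–172, 1992.

[5] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Athena Scientific, 1996.

[6] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang, *k-Clustering via iterative randomized rounding*, arXiv:2604.06046, 2026.

[7] J. Byrka, Y. Guo, Y.S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang, *Iterative randomized rounding for k-median in general and Euclidean metrics*, arXiv:2610.31229, 2026.

[8] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee and E. van Wijland, *A (4+ε)-approximation for Euclidean k-means via non-monotone dual-fitting*, Proceedings of STOC, 2026.

[9] V. Cohen-Addad, H. Esfandiari, V. Mirrokni and S. Narayanan, *Improved approximations for Euclidean k-means and k-median, via nested quasi-independent sets*, Proceedings of STOC, 2022.

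[10] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn and O. Svensson, *A (2+ε)-approximation algorithm for metric k-median*, Proceedings of STOC, 2025.

[11] L. El Bourkhissi, I. Necoara, P. Patrinos and Q. Tran-Dinh, *Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints*, arXiv:2503.01056, 2025.

[12] M. Inaba, N. Katoh and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, Proceedings of the Symposium on Computational Geometry, 1994.

[13] T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, *A local search approximation algorithm for k-means clustering*, Computational Geometry, 28: 89–112, 2004.

[14] R. Krishnaswamy, S. Li and S. Sandeep, *Constant approximation for k-median and k-means with outliers via iterative rounding*, Proceedings of STOC, 2018.

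[15] S. Li and O. Svensson, *Approximating k-median via pseudo-approximation*, SIAM Journal on Computing, 45(2): 530–547, 2016.

[16] J. Peng and Y. Wei, *Approximating K-means-type clustering via semidefinite programming*, SIAM Journal on Optimization, 18(1): 186–205, 2007.

[17] Y. Zhuang, X. Chen, Y. Yang and R.Y. Zhang, *Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming*, arXiv:2305.18436, 2023.
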